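\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,graphicx}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\mat}{mat}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\nnz}{nnz}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\deff}{d_{\mathrm{eff}}}
\newcommand{\din}{d_{\mathrm{in}}}
\newcommand{\yat}{\mathrm{yat}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\tn}[1]{{|\!|\!|#1|\!|\!|}}

\title{Bernstein--Schur Kernels in Near-Linear Time: Oblivious Features of Optimal Dimension by Quantile Tilting and Layered Frequencies}
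\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{Bernstein--Schur kernel} multiplies a finite-feature modulation by a completely monotone radial kernel. Bouhsine (2026) showed that $O(\rho^{-2}s\log(s/\delta))$ radial draws approximate its ridge-regularized Gram matrix within $1\pm\rho$, where $s$ bounds the effective dimension. The sampling law in that result requires the inverse of the matrix being approximated, and each draw carries a full modulation feature. We remove both costs. For every kernel in the class we construct a feature map, drawn \emph{before the data are seen}, that gives the same guarantee in \emph{total} dimension $O(\rho^{-2}(s+\log(1/\delta)))$. For polynomial modulations of fixed degree on $\R^d$ it is evaluated in time $\widetilde O(d+s/\rho^2)$ per point. The data enter only through $s$ and through logarithms of $\tr K/\lambda$, and no bound on their radius is assumed. The result is new even for the Gaussian kernel, where earlier oblivious maps pay polynomially in the radius or in $N/\lambda$, or are confined to one dimension. The proof rests on two dimension-free inequalities: the ridge leverage of a Bernstein scale is controlled by its quantile alone, and the sumset of polylogarithmically many Gaussian frequencies has bounded relative moments on every regularized quadratic form. We also prove that the dimension is optimal for oblivious maps when $e^{-s}\le\delta\le\rho^4/2$ and $d$ is large, and that every unbiased oblivious reweighting of the earlier estimator needs exponentially many draws in $s$.
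\end{abstract}

\section{Introduction}
\label{sec:intro}

Kernel ridge regression on $N$ points is governed by $A=K+\lambda I$, where $K$ is the Gram matrix and $\lambda>0$ is the ridge. A feature map $z:\R^d\to\R^M$ replaces $K$ by the low-rank matrix $\widehat K=[z(x_i)^\top z(x_j)]$. The standard condition under which this preserves the regression is
\begin{equation}\label{eq:sandwich}
(1-\rho)A\;\preceq\;\widehat K+\lambda I\;\preceq\;(1+\rho)A,
\end{equation}
and the natural target for $M$ is the effective dimension $\deff(\lambda)=\tr(KA^{-1})$ \citep{avron2017,bach2017}. A random map is \emph{oblivious} if its law does not depend on the points. Such a map can be applied in one pass, or on separate machines that share only their randomness.

Each known route to~\eqref{eq:sandwich} gives something up. \emph{Random Fourier features} \citep{rahimi2007} are oblivious but need on the order of $N/\lambda$ frequencies in the worst case \citep{avron2017}. They can now be computed in near-linear time with near-subgaussian error in each entry \citep{mahabadi2026}, but an entrywise bound does not give~\eqref{eq:sandwich} near the effective dimension. \emph{Nystr\"om sampling} reaches that dimension by inspecting the data \citep{musco2017}. \emph{Series methods} expand the Gaussian kernel about the origin and then sketch or sample the expansion \citep{ahle2020,woodruff2020,woodruff2022,han2022}, at a cost that grows with the data radius. \emph{Fourier-sparse leverage bounds} give oblivious, radius-free maps for the Gaussian and Cauchy kernels on the line, in time at least cubic in the effective dimension \citep{erdelyi2020}. That work singles out as a central open question whether oblivious maps can match adaptive ones, and answers it for $d=1$.

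We study the question for the Bernstein--Schur kernels of \citet{bouhsine2026},
\begin{equation}\label{eq:class}
k(x,w)=p(x,w)\int_{[0,\infty)}e^{-t\|x-w\|^2}\,d\nu(t),\qquad p(x,w)=\prod_{l=1}^q u_l(x)^\top u_l(w),
\end{equation}
where $\nu$ is a finite nonzero measure and $u_l:\R^d\to\R^{d_l}$. The case $q=1$ is already the whole class; the product form lets us treat $(x^\top w+b)^q$ without expanding it. With $p\equiv1$, \eqref{eq:class} contains every continuous radial kernel that is positive definite in all dimensions \citep{schoenberg1938}, including the Gaussian, Mat\'ern and rational quadratic kernels. The leading nonstationary example is the yat-kernel
\[
k_{\yat,b}(x,w)=\frac{(x^\top w+b)^2}{\|x-w\|^2+\varepsilon},\qquad b\ge0,\ \varepsilon>0.
\]

The estimator of \citet{bouhsine2026} draws a scale $t$, draws one frequency at that scale, and multiplies the resulting cosine by the modulation feature. Its strongest guarantee (Theorems~4.10 and~4.13 there) is that $O(\rho^{-2}s\log(s/\delta))$ leverage-tilted draws give~\eqref{eq:sandwich} when $s\ge1+\deff(\lambda)$ and $\lambda\le\|K\|_\op$. The tilt is defined through $A^{-1}$, and making it computable is left open. Each draw also contributes $d_p$ coordinates, the dimension of the modulation feature, which is $\Theta(d^2)$ for the yat-kernel.

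We show that the data-dependent tilt is unnecessary, for two separate reasons. The scale admits a tilt that depends only on $\nu$ and is within a logarithm of the right one for every dataset. The frequency admits no such tilt (Proposition~\ref{prop:single}), so we change the feature. We write the Gaussian as a product of $r$ wider Gaussians and draw $r$ frequencies for each factor. The product then contains $r^r$ frequencies, which for polylogarithmic $r$ is enough to cover the rare regions of frequency space that a small ridge exposes. A product of $r$ small matrices evaluates a random combination of all of them.

\paragraph{Contributions.}
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item \textbf{An oblivious map for the whole class in near-linear time} (Theorem~\ref{thm:main}). It has dimension $O(\rho^{-2}(s+\log(1/\delta)))$. Up to logarithms, evaluating it costs no more than reading the input and writing the output. A slower version is exactly unbiased (Theorem~\ref{thm:gauss}).
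\item \textbf{A data-free bound on the leverage of a scale} (Proposition~\ref{prop:scale}): $\nu([t,\infty))\tr(A^{-1}K_t)\le\deff(\lambda)$, where $K_t$ is the Gram matrix at scale $t$.
\item \textbf{Layered frequencies} (Lemma~\ref{lem:sumset}, Proposition~\ref{prop:draw}): a Gaussian-kernel feature of polylogarithmic size whose regularized quadratic forms have bounded relative moments, for every dimension and radius.
\item \textbf{Two lower bounds and a risk bound.} The dimension is optimal among oblivious maps (Proposition~\ref{prop:dimension}), reweighting single frequencies is insufficient (Proposition~\ref{prop:single}), and the usual fixed-design risk bound of kernel ridge regression is kept up to constants (Corollary~\ref{cor:risk}).
\end{enumerate}

Section~\ref{sec:prelim} collects notation and quoted results. Section~\ref{sec:construction} builds the map, Section~\ref{sec:guarantees} states its guarantees and compares them with earlier work, and Sections~\ref{sec:discussion}--\ref{sec:conclusion} cover limitations and open questions. The longer proofs are in the appendices.

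\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}
By rescaling $u_1$ we assume that $\nu$ is a probability measure. For $X=\{x_1,\dots,x_N\}\subset\R^d$ put
\[
P=[p(x_i,x_j)],\qquad R_t=[e^{-t\|x_i-x_j\|^2}],\qquad K_t=P\circ R_t,
\]
where $\circ$ is the Schur product. Then $K=\int K_t\,d\nu(t)$ and $\tr K_t=\tr P=\tr K$. Fix $1\le s\le\kappa$ and $\rho,\delta\in(0,\frac12]$. We call $(X,\lambda)$ \emph{admissible} if
\[
\deff(\lambda)\le s\qquad\text{and}\qquad \tr K\le\kappa\lambda .
\]
Let $\din=d+\sum_l d_l$ and $\mathcal L=\log(\din\kappa/(\rho\delta))$. For the yat-kernel, $q=2$, both $u_l$ are multiples of $(x,\sqrt b)$, and $\din=3d+2$.

For a random scalar, $\|\xi\|_{L^n}=(\E|\xi|^n)^{1/n}$. For a random symmetric matrix and even $n$, $\tn{Y}_n=(\E\tr Y^n)^{1/n}$; this is a norm. A \emph{Gaussian matrix} has independent $\mathcal N(0,1)$ entries, and $C$ denotes absolute constants. Costs count real arithmetic operations, elementary functions, and draws of uniform, Gaussian and chi variables. We take the vectors $u_l(x)$ as given, and charge unit cost for a quantile of $\nu$, which is needed only when the map is sampled.

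\subsection{Gaussian and matrix inequalities}
We use three published results.
\begin{enumerate}[label=(F\arabic*),leftmargin=3em]
\item \emph{Gaussian Brascamp--Lieb} \citep[Theorem~1]{chen2015}. Let $g_1,\dots,g_n\in\R^d$ be centered and jointly Gaussian, with $\E g_ig_j^\top=T_{ij}I_d$ and $T_{ii}=1$. If $T\preceq\diag(\theta_1,\dots,\theta_n)$ and $F\ge0$ is measurable, then $\E\prod_iF(g_i)\le\prod_i\|F(g_i)\|_{L^{\theta_i}}$.
\item \emph{Matrix Rosenthal} \citep[Corollary~7.4]{mackey2014}. If the $Z_j$ are independent, centered and symmetric, and $n\ge8$ is a multiple of $4$, then
\[
\tn{\textstyle\sum_jZ_j}_n\le\sqrt n\,\Bigl(\tr\bigl[(\textstyle\sum_j\E Z_j^2)^{n/2}\bigr]\Bigr)^{1/n}+n\Bigl(\sum_j\tn{Z_j}_n^n\Bigr)^{1/n}.
\]
\item \emph{Gaussian sample covariance} \citep{koltchinskii2017}. Let $\widehat S$ be the average of $\xi\xi^\top$ over $M$ independent vectors $\xi\sim\mathcal N(0,S)$, where $\|S\|_\op\le1$ and $\tr S\le s$. For $y\ge1$, with probability at least $1-e^{-y}$, $\|\widehat S-S\|_\op\le C\bigl(\sqrt{(s+y)/M}+(s+y)/M\bigr)$.
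\end{enumerate}

\section{Constructing the Layered Feature}
\label{sec:construction}

The construction has five steps. We tilt the scale, split the Gaussian into layers, contract the layers together with the modulation, compress the result, and replace the large Gaussian matrices by fast ones. Let $n$ be the least multiple of $4$ with $n\ge\max\{8,\log(2s/\delta)\}$, and set
\begin{equation}\label{eq:params}
\begin{gathered}
\ell=\lceil\log(1+\kappa)\rceil,\qquad r=2n\ell,\qquad J=q+r,\qquad m=nJ,\\
D=\lceil C_0(n\ell/\rho)^2s\rceil,\qquad M=\lceil C_0(s+n)/\rho^2\rceil,
\end{gathered}
\end{equation}
where $C_0$ is a sufficiently large absolute constant. Since $\log s\le s$, we have $M=O(\rho^{-2}(s+\log(1/\delta)))$.

\subsection{Step 1: Tilting the scale by its quantile}

One would like to sample $t$ in proportion to its leverage $\tr(A^{-1}K_t)$. This leverage has an envelope whose shape does not involve the data.

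\begin{proposition}[Leverage of a scale]\label{prop:scale}
For every $X$, $\lambda>0$ and $t\ge0$,
\[
\nu([t,\infty))\,\tr(A^{-1}K_t)\le\deff(\lambda).
\]
\end{proposition}
\begin{proof}
We first show that for every $B\succ0$ and $\sigma\ge0$,
\begin{equation}\label{eq:half}
\tr\bigl((B\circ R_\sigma)^{-1}B\bigr)\le N.
\end{equation}
Let $U_\omega=\diag(e^{\mathrm i\omega^\top x_i})$ with $\omega\sim\mathcal N(0,\sigma I_d)$, and let $\Psi(Y)=Y\circ R_{\sigma/2}=\E[U_\omega YU_\omega^*]$. The map $\Psi$ is self-adjoint for the trace inner product. Operator convexity of the inverse gives $\Psi(Y)^{-1}\preceq\Psi(Y^{-1})$ for $Y\succ0$. Take $Y=\Psi(B)$, so that $\Psi(Y)=B\circ R_\sigma$. The left side of~\eqref{eq:half} is then at most $\tr(\Psi(Y^{-1})B)=\tr(Y^{-1}\Psi(B))=N$.

Now let $\alpha=\nu([t,\infty))$, which we may assume positive, and put $B=\alpha K_t+\lambda I$. Let $T$ have law $\nu$ conditioned on $[t,\infty)$. Each $R_\sigma$ has unit diagonal, so
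\[
A\succeq\int_{[t,\infty)}K_\tau\,d\nu(\tau)+\lambda I=\E[B\circ R_{T-t}].
\]
Monotonicity and convexity of the inverse, with~\eqref{eq:half}, give $\tr(A^{-1}B)\le N$. Hence $\alpha\tr(A^{-1}K_t)\le N-\lambda\tr A^{-1}=\deff(\lambda)$.
\end{proof}

\noindent Inequality~\eqref{eq:half} is a matrix relative of the shift-averaging bounds for exponential sums \citep{borwein2006} and of the Schur-square inequality of \citet{vybiral2020}.

For $\alpha\in(0,1)$ let $t(\alpha)=\inf\{t\ge0:\nu((t,\infty))\le\alpha\}$. This function carries the uniform law to $\nu$, and $\nu([t(\alpha),\infty))\ge\alpha$. Put $\alpha_0=s/\kappa$ and $\Lambda=\log(1+1/\alpha_0)\le\ell$. Draw $\xi$ uniformly from $(0,1)$ and set
\begin{equation}\label{eq:tilt}
\alpha=\alpha_0(e^{\Lambda\xi}-1),\qquad t=t(\alpha),\qquad \gamma=\Lambda(\alpha+\alpha_0).
\end{equation}
Then $\alpha$ has density $1/\gamma$ on $(0,1)$, so $\E[\gamma F(t)]=\int F\,d\nu$ for every bounded measurable $F$. On admissible data, Proposition~\ref{prop:scale} gives $\tr(A^{-1}K_t)\le\min\{s/\alpha,\kappa\}\le2s/(\alpha+\alpha_0)$. Therefore, surely,
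\begin{equation}\label{eq:flat}
\gamma\le2\ell\qquad\text{and}\qquad\gamma\tr(A^{-1}K_t)\le2\ell s .
\end{equation}
For the yat-kernel, $t(\alpha)=\varepsilon^{-1}\log(1/\alpha)$. The tilt thus replaces the exponential law of the scale by one that is nearly uniform on $[0,\varepsilon^{-1}\log(\kappa/s)]$.

\subsection{Step 2: Splitting the Gaussian into layers}

Given $t$, draw independent vectors $g_{l,a}\sim\mathcal N(0,I_d)$ for $l,a\in[r]$. Put $\omega_{l,a}=\sqrt{2t/r}\,g_{l,a}$ and define unit vectors
\begin{equation}\label{eq:layer}
\psi_l(x)=r^{-1/2}\bigl(\cos\omega_{l,a}^\top x,\ \sin\omega_{l,a}^\top x\bigr)_{a=1}^r\in\R^{2r}.
\end{equation}
Each $\psi_l$ is an ordinary Fourier feature map for $e^{-t\|x-w\|^2/r}$. Multiplying the layers gives
\begin{equation}\label{eq:paths}
\prod_{l=1}^r\psi_l(x)^\top\psi_l(w)=\frac1{(2r)^r}\sum_{\sigma\in\{\pm1\}^r}\ \sum_{a\in[r]^r}\exp\Bigl(\mathrm i\sum_l\sigma_l\,\omega_{l,a_l}^\top(x-w)\Bigr).
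\end{equation}
Every frequency on the right has law $\mathcal N(0,2tI_d)$, and two typical ones share about one summand out of $r$. This dependence is weak enough to control even very spiky test functions.

\begin{lemma}[Sumset moments]\label{lem:sumset}
Let $F:\R^d\to[0,H]$ be measurable, let $g\sim\mathcal N(0,I_d)$, and let $r=2n\ell$. Then
\[
S=r^{-r}\sum_{a\in[r]^r}F\Bigl(r^{-1/2}\sum_lg_{l,a_l}\Bigr)\qquad\text{satisfies}\qquad\|S\|_{L^n}\le e\,\bigl(\E F(g)+e^{-\ell}H\bigr).
\]
\end{lemma}

\noindent An average of independent samples would need about $e^{\ell}$ of them to satisfy this bound, as the indicator of a set of measure $e^{-\ell}$ shows. The sumset uses $4n^2\ell^2$. The proof (Appendix~\ref{app:proofs}) applies (F1) to the overlap matrix of $n$ random paths. Brascamp--Lieb inequalities were used for dependent Fourier features by \citet{mahabadi2026}, in their entrywise analysis of Fastfood.

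\subsection{Step 3: Contracting the layers and the modulation}

List the $J$ factors as $(y_1,\dots,y_J)=(u_1,\dots,u_q,\psi_1,\dots,\psi_r)$. Draw independent Gaussian matrices $W_l$ with $m^2$ rows and $\dim y_l$ columns, let $\mat$ reshape $\R^{m^2}$ into $\R^{m\times m}$, and set
\begin{equation}\label{eq:chain}
v_0(x)=e_1\in\R^m,\qquad v_l(x)=m^{-1/2}\mat\bigl(W_ly_l(x)\bigr)\,v_{l-1}(x)\quad(1\le l\le J).
\end{equation}
This is a Gaussian tensor-train sketch of $y_1(x)\otimes\dots\otimes y_J(x)$ \citep{rakhshan2020}. That a width proportional to the number of factors controls the moments of such sketches is known \citep{ahle2020,cazeaux2026,camano2026}. Combined with Lemma~\ref{lem:sumset}, it gives the one estimate we need about a draw.

\begin{proposition}[Relative moments of one draw]\label{prop:draw}
Fix $t\ge0$ and let $V=[v_J(x_i)^\top v_J(x_j)]$. Then $\E V=K_t$, and for every fixed $B\succeq0$,
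\[
\|\tr(BV)\|_{L^n}\le e^2\bigl(\tr(BK_t)+e^{-\ell}\|B\|_\op\tr K\bigr).
\]
\end{proposition}

\subsection{Step 4: Stacking and compressing}

\begin{definition}[Layered feature]\label{def:map}
Run Steps 1--3 independently $D$ times, obtaining weights $\gamma_j$ and maps $v_J^{(j)}$. With an independent $M\times Dm$ Gaussian matrix $G_{q+1}$, set
\[
\phi(x)=\bigl(\sqrt{\gamma_j/D}\;v^{(j)}_J(x)\bigr)_{j=1}^D\in\R^{Dm},\qquad z(x)=M^{-1/2}G_{q+1}\,\phi(x)\in\R^M.
\]
\end{definition}

\noindent The closing projection is a standard way to remove logarithms from the dimension \citep{cohen2016,erdelyi2020}.

\subsection{Step 5: Replacing the large Gaussian matrices}

Across all draws, stack the vectors $g_{l,a}$ as the rows of $G_0\in\R^{Dr^2\times d}$, and for $l\le q$ stack the matrices $W_l$ into $G_l\in\R^{Dm^2\times d_l}$. The only expensive operations are the products with $G_0,\dots,G_{q+1}$. Our analysis uses an $n$-th trace moment, and each term of that moment involves at most $2n$ data points. It therefore suffices to use matrices that look Gaussian on any $2n$ fixed vectors.

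\begin{lemma}[Fast, locally Gaussian matrices]\label{lem:fast}
Let $a_1,a_2,c\ge1$ be integers, $\bar a=\max\{a_1,a_2\}$ and $\eta\in(0,\frac12]$. There is a random $\Omega\in\R^{a_1\times a_2}$ with the following properties.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item For every fixed $Y\in\R^{a_2\times c}$, $\TV(\Omega Y,GY)\le\eta$, where $G$ is an $a_1\times a_2$ Gaussian matrix.
\item It is stored, and applied to a vector, at cost $O(\bar ac\log^2(\bar ac/\eta))$. It is sampled at cost $O(\bar ac^2\log^3(\bar ac/\eta))$.
\item $\bigl\|\,\|\Omega\|_\op\bigr\|_{L^j}\le8j\bar a^2$ for all $j\ge2$. The same bound holds for $G$.
\end{enumerate}
\end{lemma}

\noindent Rapid mixing of fast orthogonal walks on a few columns was established for Kac's walk by \citet{pillai2026}, who also treat low-degree polynomial tests, and for its parallel version by \citet{chen2026}. Lemma~\ref{lem:fast} is a variant of that principle. Appendix~\ref{app:fast} proves the Gaussian, total-variation form that we need.

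The \emph{fast layered feature} $\widetilde z$ is Definition~\ref{def:map} with $G_0,\dots,G_{q+1}$ replaced by independent matrices from Lemma~\ref{lem:fast}, with $c=2n$ and $\eta$ given by~\eqref{eq:eta}.

\section{Approximation Guarantees}
\label{sec:guarantees}

\subsection{Spectral approximation and ridge regression}

The proofs of the next two theorems are in Appendix~\ref{app:proofs}.

\begin{theorem}[The layered feature]\label{thm:gauss}
The map $z$ satisfies $\E[z(x)^\top z(w)]=k(x,w)$ for all $x,w$. For every admissible $(X,\lambda)$, its Gram matrix obeys
\begin{equation}\label{eq:moment}
\tn{A^{-1/2}(\widehat K-K)A^{-1/2}}_n\le\rho/e .
\end{equation}
In particular,~\eqref{eq:sandwich} holds with probability at least $1-\delta/2$.
\end{theorem}

\noindent The proof whitens each draw by $A^{-1/2}$, as in \citet{avron2017} and \citet{bouhsine2026}. There, a data-dependent tilt makes the whitened trace of every draw equal to $\deff(\lambda)$. Here,~\eqref{eq:flat} and Proposition~\ref{prop:draw} make it $O(\ell s)$ in $L^n$ with no access to the data. Because~\eqref{eq:moment} is a trace moment, it passes to the fast map, which gives our main result.

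\begin{theorem}[Oblivious features in near-linear time]\label{thm:main}
Let $k$ be any kernel of the form~\eqref{eq:class}. The fast layered feature $\widetilde z:\R^d\to\R^M$ has a law that depends only on $(k,s,\kappa,\rho,\delta)$, and
\[
M=O\!\left(\frac{s+\log(1/\delta)}{\rho^2}\right)
\]
with an absolute constant. It has the following properties.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item For every finite $X\subset\R^d$ and $\lambda>0$ with $\deff(\lambda)\le s$ and $\tr K\le\kappa\lambda$, its Gram matrix satisfies~\eqref{eq:sandwich} with probability at least $1-\delta$.
\item Sampling it, storing it, and evaluating it at one point each cost $(\din+s/\rho^2)\poly(q,\mathcal L)$.
\item For all $x,w$, $\ |\E[\widetilde z(x)^\top\widetilde z(w)]-k(x,w)|\le\rho\delta\sqrt{k(x,x)k(w,w)}$.
\end{enumerate}
\end{theorem}

\noindent For a normalized radial kernel one may take $\kappa=\max\{s,N/\lambda\}$, so neither the radius nor the bandwidth appears. For the yat-kernel on a ball of radius $R$, $\tr K\le N(R^2+b)^2/\varepsilon$, so at a given $s$ these parameters affect only the logarithms in the running time.

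\citet[Remark~4.11]{bouhsine2026} notes that a risk bound also requires control of the effective dimension of $\widehat K$. For our maps the rank supplies it, and the argument of \citet{avron2017} applies.

\begin{corollary}[Fixed-design risk]\label{cor:risk}
Let $y=f^\star+\xi\in\R^N$, where the noise $\xi$ is centered, has covariance $\sigma^2I$, and is independent of the features. Take $\rho=\frac12$ and $\widehat y=\widehat K(\widehat K+\lambda I)^{-1}y$. On admissible data, with probability at least $1-\delta$ over $\widetilde z$,
\[
\frac1N\,\E_\xi\|\widehat y-f^\star\|^2\le\frac{2\lambda}N\,f^{\star\top}A^{-1}f^\star+\frac{C\sigma^2(s+\log(1/\delta))}N .
\]
\end{corollary}
\begin{proof}
The squared bias is $\lambda^2\|(\widehat K+\lambda I)^{-1}f^\star\|^2\le\lambda f^{\star\top}(\widehat K+\lambda I)^{-1}f^\star$, which is at most $2\lambda f^{\star\top}A^{-1}f^\star$ under~\eqref{eq:sandwich}. The variance is $\sigma^2\tr(\widehat K^2(\widehat K+\lambda I)^{-2})\le\sigma^2M$.
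\end{proof}

\noindent For $s\asymp\deff(\lambda)\gtrsim\log(1/\delta)$, this is the usual bound $(\lambda f^{\star\top}A^{-1}f^\star+\sigma^2\deff(\lambda))/N$ for exact kernel ridge regression, up to a constant.

\subsection{What cannot be improved}

Both lower bounds hold for the yat-kernel on bounded data, and both are proved in Appendix~\ref{app:lower}.

\begin{proposition}[The dimension is optimal]\label{prop:dimension}
Fix $b\ge0$ and $\varepsilon>0$. Let $s\ge8$, $\rho\le\frac14$, $\delta\le\rho^4/2$ and $d\ge s/\rho^2$, and put $\lambda=(1+b)^2/\varepsilon-b^2/(2+\varepsilon)$. Suppose that a random map $\R^d\to\R^M$ achieves~\eqref{eq:sandwich} for $k_{\yat,b}$ with probability at least $1-\delta$ on each set of at most $s$ unit vectors. Then $M\ge s/(100\rho^2)$.
\end{proposition}

\noindent The map may be nonlinear and biased. These sets have $\deff(\lambda)\le s$, so the bound matches Theorem~\ref{thm:main} when $e^{-s}\le\delta\le\rho^4/2$. The proof uses the trace--rank argument of \citet{alon2009}; see \citet{nelson2014} for linear sketches.

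The second bound explains why Step~2 is needed. Let $\pi$ be the law of $\theta=(\omega,\beta)$, where $\omega\mid t\sim\mathcal N(0,2tI_d)$, $t\sim\nu$, and $\beta$ is an independent uniform phase. Put $\varphi_\theta=(\sqrt2\cos(\omega^\top x_i+\beta))_{i}$. An \emph{oblivious single-frequency estimator} with $D'$ draws is
\[
\widehat K=\sum_{j=1}^{D'}\gamma_j\,(\varphi_{\theta_j}\varphi_{\theta_j}^\top)\circ P,\qquad\gamma_j\ge0,\qquad\E\sum_j\gamma_j\delta_{\theta_j}=\pi,
\]
where the pairs $(\gamma_j,\theta_j)$ have any joint law that does not depend on the data. This covers the exact-modulation estimator of \citet{bouhsine2026} under every data-independent importance tilt, with or without coupling between draws.

\begin{proposition}[Reweighting is not enough]\label{prop:single}
Take $k_{\yat,0}$ with $\varepsilon=1$, integers $d\ge h\ge5$, and $\lambda=24^{-h}$. For every oblivious single-frequency estimator with $D'\le e^{h/72}/8$, there are $h+1$ points with norms in $[1,2]$ on which~\eqref{eq:sandwich} with $\rho=\frac12$ fails with probability at least $\frac12$.
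\end{proposition}

\noindent These instances have $\deff(\lambda)\le h+1$ and $\log(\tr K/\lambda)=O(h)$. At constant $\rho$ and $\delta$, Theorem~\ref{thm:main} handles them with $O(h)$ features in time $d\poly(h,\log d)$.

\subsection{Comparison with earlier bounds}

\begin{table}[h]
\centering
\caption{Cost of~\eqref{eq:sandwich} at constant $\rho$ and $\delta$. Here $R\ge1$ is the data radius in units of the bandwidth, $d_p$ is the dimension of the expanded modulation feature, and $\widetilde O$ hides logarithms. Time is per point, amortized for adaptive methods. The last row takes $q$ fixed.}
\label{tab:compare}
\smallskip
\resizebox{\textwidth}{!}{%
\begin{tabular}{lllll}
\toprule
Method & Kernels & Oblivious & Dimension & Time\\
\midrule
\citet{bouhsine2026}, plain & Bernstein--Schur & yes & $\widetilde O((1+\|P\|_\op/\lambda)d_p)$ & $\widetilde O((1+\|P\|_\op/\lambda)(d+d_p))$\\
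\citet{bouhsine2026}, tilted & Bernstein--Schur & no & $\widetilde O(s\,d_p)$ & requires $A^{-1}$\\
\citet{musco2017} & all (entries in time $O(d)$) & no & $\widetilde O(s)$ & $\widetilde O(s^2+sd)$\\
\citet{woodruff2020} & Gaussian & no & $\widetilde O(s)$ & $\poly(R)\,\widetilde O(s^2+\nnz(x))$\\
\citet{ahle2020} & Gaussian & yes & $\widetilde O(R^{10}s)$ & $\widetilde O(R^{12}(s+\nnz(x)))$\\
\citet{erdelyi2020} & Gaussian; Cauchy ($d=1$) & yes & $O(s)$ & $\widetilde O(s^{3.5})$; $\widetilde O(s^3)$\\
\midrule
Theorem~\ref{thm:main} & Bernstein--Schur & yes & $O(s)$ & $\widetilde O(s+\din)$\\
\bottomrule
\end{tabular}}
\end{table}

The decisive column of Table~\ref{tab:compare} is the last one. A closing random projection can reduce the dimension of earlier maps too, but only after their larger feature vectors have been computed. To our knowledge, Theorem~\ref{thm:main} is the first result to achieve~\eqref{eq:sandwich} in time near-linear in $d+s$ per point without a radius assumption, whether obliviously or adaptively, even for the Gaussian kernel.

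\section{Discussion}
\label{sec:discussion}

Both new inequalities come from the semigroup identity $R_t\circ R_\sigma=R_{t+\sigma}$. Proposition~\ref{prop:scale} divides a Gaussian factor into two parts, and Lemma~\ref{lem:sumset} divides it into $r$ parts. Neither expands the kernel about a base point, which is why the radius never enters. Both use the modulation only through $P\succeq0$.

The result is asymptotic, and we report no experiments. For fixed $q$ our proof gives evaluation time $O(\din\mathcal L^9+\rho^{-2}s\mathcal L^{19})$, so the parameters~\eqref{eq:params} are not a practical recipe. The user must supply the bounds $s$ and $\kappa$, and the data must be chosen independently of the map. The fast map has the small bias of Theorem~\ref{thm:main}(c). Costs are in real arithmetic, and we do not analyze finite precision. Earlier methods keep an advantage in two regimes. For very sparse inputs of small radius, series methods pay for $\nnz(x)$ where we pay for $d$. For small $\rho$, adaptive methods are not subject to Proposition~\ref{prop:dimension} and can use fewer features.

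Three questions remain. \emph{(1) Sparsity.} Can $d$ be replaced by $\nnz(x)$ without bringing back the radius? \emph{(2) Depth.} How few layers suffice? \emph{(3) Random design.} Corollary~\ref{cor:risk} is an in-sample statement, and we have not proved the corresponding excess-risk rates under source and capacity conditions.

\section{Conclusion}
\label{sec:conclusion}

Every Bernstein--Schur kernel has an oblivious feature map that preserves its regularized Gram matrix in dimension $O(\rho^{-2}(s+\log(1/\delta)))$ and runs in time near-linear in its input and output. The guarantee that previously required leverage sampling is thus available without inverting $K+\lambda I$ and without expanding the modulation. A fixed tilt handles the scale. No fixed tilt can handle the frequency, and layering takes its place.

\appendix

\section{Proofs of the Approximation Guarantees}
\label{app:proofs}

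\begin{proof}[Proof of Lemma~\ref{lem:sumset}]
Let $\mu=\E F(g)+e^{-\ell}H$, so that $\E F(g)\le\mu$ and $F\le e^\ell\mu$. For $\theta\ge1$,
\begin{equation}\label{eq:interp}
\|F(g)\|_{L^\theta}\le\bigl((e^\ell\mu)^{\theta-1}\mu\bigr)^{1/\theta}\le\mu\,e^{\ell(\theta-1)}.
\end{equation}
Let $a^1,\dots,a^n$ be independent uniform elements of $[r]^r$, and put $Z_i=r^{-1/2}\sum_lg_{l,a^i_l}$. Then $\E S^n=\E\prod_iF(Z_i)$.

\emph{Fixed paths.} Given the $a^i$, the $Z_i$ are jointly Gaussian with $\E Z_iZ_j^\top=T_{ij}I_d$, where $T_{ij}=r^{-1}\#\{l:a^i_l=a^j_l\}$. Put $\theta_i=\sum_jT_{ij}\ge1$. The matrix $\diag(\theta)-T$ is a graph Laplacian with nonnegative weights, so it is positive semidefinite and (F1) applies. Let $c_l$ be the number of pairs $i<j$ with $a^i_l=a^j_l$. Then $\sum_i(\theta_i-1)=\frac2r\sum_lc_l$. By~\eqref{eq:interp} and $2\ell/r=1/n$,
\[
\E\Bigl[\prod_iF(Z_i)\Bigm|a^1,\dots,a^n\Bigr]\le\mu^n\prod_{l=1}^re^{c_l/n}.
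\]

\emph{Averaging over paths.} The $c_l$ are independent. Reveal $a^1_l,\dots,a^n_l$ in order. The index $a_l^{i+1}$ creates at most $i<n$ new pairs, and the conditional mean of their number is $i/r$. Since $e^y\le1+2y$ on $[0,1]$,
\[
\E e^{c_l/n}\le\prod_{i=0}^{n-1}\Bigl(1+\frac{2i}{rn}\Bigr)\le e^{n/r}.
\]
Hence $\E S^n\le(e\mu)^n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:draw}]
\emph{The contraction.} Condition on the frequencies. Let $Q_l$ and $V_l$ be the Gram matrices of $y_l$ and $v_l$ on $X$, so that $V_0$ is the all-ones matrix. Given $W_1,\dots,W_{l-1}$, equation~\eqref{eq:chain} shows that $V_l$ is the average of $\xi\xi^\top$ over $m$ independent vectors $\xi\sim\mathcal N(0,V_{l-1}\circ Q_l)$. It follows that the conditional mean of $V$ is $Q_1\circ\dots\circ Q_J=P\circ\widehat R$, where $\widehat R$ is the Gram matrix of~\eqref{eq:paths}. Since $\E\widehat R=R_t$, we get $\E V=K_t$.

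Put $B_l=B\circ Q_{l+1}\circ\dots\circ Q_J\succeq0$ and $\zeta_l=\tr(B_lV_l)$. Then $\zeta_J=\tr(BV)$ and $\zeta_0=\tr(B(P\circ\widehat R))$. Given $W_1,\dots,W_{l-1}$, diagonalize the quadratic form $\xi^\top B_l\xi$. This writes $\zeta_l$ as a nonnegative combination of $\chi^2_m/m$ variables, with coefficients summing to $\tr(B_l(V_{l-1}\circ Q_l))=\zeta_{l-1}$. Also
\[
\E(\chi^2_m/m)^n=\prod_{i=0}^{n-1}(1+2i/m)\le e^{n^2/m}=e^{n/J}.
\]
By Minkowski's inequality, $\E[\zeta_l^n\mid W_1,\dots,W_{l-1}]\le e^{n/J}\zeta_{l-1}^n$. Iterating, and then averaging over the frequencies, gives $\|\zeta_J\|_{L^n}\le e\|\zeta_0\|_{L^n}$.

\emph{The frequencies.} With $U_\omega=\diag(e^{\mathrm i\omega^\top x_i})$ and $\omega=\sqrt{2t}\,g$, define $F(g)=\tr(BU_\omega PU_\omega^*)$. Then $0\le F\le\|B\|_\op\tr K$ and $\E F(g)=\tr(BK_t)$. By~\eqref{eq:paths}, $\zeta_0$ is an average over $\sigma\in\{\pm1\}^r$ of variables that each have the law of $S$ in Lemma~\ref{lem:sumset}. Minkowski's inequality and that lemma finish the proof.
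\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Unbiasedness follows from $\E G_{q+1}^\top G_{q+1}=MI$, from $\E[V\mid t]=K_t$, and from $\E[\gamma K_t]=K$. For the moment bound, define
\[
\Sigma=A^{-1/2}KA^{-1/2},\quad Y_j=\gamma_jA^{-1/2}V^{(j)}A^{-1/2},\quad\Sigma_1=\frac1D\sum_jY_j,\quad\Sigma_2=A^{-1/2}\widehat KA^{-1/2}.
\]
The $Y_j$ are independent copies of a matrix $Y\succeq0$ with mean $\Sigma$. We have $\|\Sigma\|_\op\le1$, $\tr\Sigma\le s$, $e^{-\ell}\tr K/\lambda\le1$ and $(2s)^{1/n}\le e$.

\emph{(a) Size of a draw.} Condition on $\alpha$. Proposition~\ref{prop:draw} with $B=A^{-1}$, together with~\eqref{eq:flat}, gives
\begin{equation}\label{eq:size}
\|\tr Y\|_{L^n}\le e^2\gamma\bigl(\tr(A^{-1}K_t)+1\bigr)\le L:=4e^2\ell s.
\end{equation}
The bound $L$ therefore also holds unconditionally. Thus $\tn{Y-\Sigma}_n\le L+s\le2L$ and $\tr\E Y^2\le L^2$.

\emph{(b) Variance.} For a unit vector $c$, apply Proposition~\ref{prop:draw} with $B=A^{-1/2}cc^\top A^{-1/2}$, which has norm at most $1/\lambda$. Conditionally on $\alpha$,
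\[
\|c^\top Yc\|_{L^n}\le e^2\gamma\bigl(c^\top A^{-1/2}K_tA^{-1/2}c+1\bigr).
\]
Now use $Y^2\preceq(\tr Y)Y$, the conditional Cauchy--Schwarz inequality,~\eqref{eq:size} and $\E\gamma=1$. They give $c^\top\E[Y^2]c\le e^2L(c^\top\Sigma c+1)\le2e^2L$. Since $\mathcal V:=\E(Y-\Sigma)^2\preceq\E Y^2$,
\[
\tr\mathcal V^{n/2}\le(2e^2L)^{n/2-1}L^2=2\ell s\,(2e^2L)^{n/2}.
\]

\emph{(c) Averaging the draws.} By (F2), and because $(2\ell s)^{1/n}\le e\sqrt\ell$ and $(D/s)^{1/n-1}\le(D/s)^{-1/2}$,
\[
\tn{\Sigma_1-\Sigma}_n\le e\sqrt{\frac{2e^2Ln\ell}D}+2LnD^{1/n-1}\le Cn\ell\sqrt{\frac sD}\le\frac{C\rho}{\sqrt{C_0}}.
\]
Applying (F2) to the scalars $\tr Y_j$ gives in the same way
\[
\|\tr\Sigma_1-\tr\Sigma\|_{L^n}\le L\sqrt{n/D}+2LnD^{1/n-1}\le C\sqrt{s/C_0}.
\]
So for large $C_0$, the variable $\Gamma=\max\{\|\Sigma_1\|_\op,\tr\Sigma_1/s\}$ satisfies $\|\Gamma\|_{L^n}\le4$.

\emph{(d) Compression.} Condition on $\phi$. Then $\Sigma_2$ is the average of $\xi\xi^\top$ over $M$ independent vectors $\xi\sim\mathcal N(0,\Sigma_1)$. If $\Gamma=0$, then $\Sigma_2=\Sigma_1$. Otherwise let $Z=(\Sigma_2-\Sigma_1)/\Gamma$. Integrating the tail in (F3), and using $M\ge s+n$, gives
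\[
\bigl\|\,\|Z\|_\op\bigr\|_{L^{2n}}\le\vartheta:=C_1\sqrt{(s+n)/M}
\]
for an absolute constant $C_1\ge5$. Each entry of $Z$ is a quadratic polynomial in Gaussian variables, so $\|Z_{ij}\|_{L^4}\le3\|Z_{ij}\|_{L^2}$ by hypercontractivity. Hence
\[
\bigl\|\,\|Z\|_F^2\bigr\|_{L^2}\le9\,\E\|Z\|_F^2=\frac{9\bigl((\tr\Sigma_1)^2+\tr\Sigma_1^2\bigr)}{M\Gamma^2}\le\frac{18s^2}M\le s\vartheta^2 .
\]
Since $\tr Z^n\le\|Z\|_\op^{n-2}\|Z\|_F^2$, Cauchy--Schwarz gives $\E[\tr Z^n\mid\phi]\le s\vartheta^n$. Therefore $\tn{\Sigma_2-\Sigma_1}_n\le4e\vartheta\le C\rho/\sqrt{C_0}$.

Adding (c) and (d) proves~\eqref{eq:moment} for large $C_0$. Markov's inequality then gives $\mathbb P\{\|\Sigma_2-\Sigma\|_\op>\rho\}\le e^{-n}\le\delta/2$, and $\|\Sigma_2-\Sigma\|_\op\le\rho$ is equivalent to~\eqref{eq:sandwich}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Every matrix in the construction has both dimensions at most $a_*=\din+Dm^2$. Put $\Theta=2\ell(32na_*^2)^{2(J+1)}$, and define $\eta$ by
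\begin{equation}\label{eq:eta}
2\sqrt{(q+2)\eta}\;(4\Theta\kappa^2)^n=(\rho/e)^n.
\end{equation}
Since $n,\ell,q,1/\rho\le a_*$ and $\log\kappa\le J$, we have $\log(1/\eta)=O(nJ\log a_*)$.

\emph{Closeness on $2n$ points.} Fix any $2n$ points. On them, $\phi$ depends on $G_0,\dots,G_q$ only through the images of $2n$ fixed vectors under each matrix. Given $\phi$, the matrix $G_{q+1}$ is also applied to $2n$ fixed vectors. By Lemma~\ref{lem:fast}(a), the joint laws of $z$ and of $\widetilde z$ on these points are within $(q+2)\eta$ in total variation. A maximal coupling and Cauchy--Schwarz show that any function $F$ of these values satisfies
\begin{equation}\label{eq:tv}
|\E F(\widetilde z)-\E F(z)|\le\sqrt{(q+2)\eta}\,\bigl(\|F(\widetilde z)\|_{L^2}+\|F(z)\|_{L^2}\bigr).
\end{equation}

\emph{A crude moment bound.} By~\eqref{eq:chain}, $\|v_l(x)\|\le\|W_l\|_\op\|y_l(x)\|\|v_{l-1}(x)\|$, and $\prod_l\|y_l(x)\|^2=k(x,x)$. Within one draw the matrices $W_1,\dots,W_J,G_{q+1}$ are independent, in both versions of the map. Each is a submatrix of a matrix covered by Lemma~\ref{lem:fast}(c). Taking $j=4n$ there, using $\gamma\le2\ell$, and applying Minkowski's inequality over the draws, we get
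\begin{equation}\label{eq:crude}
\bigl\|\,\|z(x)\|^2\bigr\|_{L^{2n}}\le\Theta\,k(x,x),\qquad\bigl\|\,\|\widetilde z(x)\|^2\bigr\|_{L^{2n}}\le\Theta\,k(x,x).
\end{equation}
Write $\mu_i=\sqrt{K_{ii}}$. For either map, the error $\Delta=\widehat K-K$ thus satisfies $\|\Delta_{ij}\|_{L^{2n}}\le2\Theta\mu_i\mu_j$.

\emph{Transfer of the trace moment.} With $i_{n+1}=i_1$,
\[
\tr(A^{-1}\Delta)^n=\sum_{i_1,j_1,\dots,i_n,j_n}\ \prod_{l=1}^n(A^{-1})_{i_lj_l}\prod_{l=1}^n\Delta_{j_li_{l+1}}.
\]
The last product involves at most $2n$ points. By H\"older's inequality its $L^2$ norm is at most $(2\Theta)^n\prod_l\mu_{i_l}\mu_{j_l}$. By~\eqref{eq:tv}, the values of $\E\tr(A^{-1}\Delta)^n$ for the two maps differ by at most
\[
2\sqrt{(q+2)\eta}\,\Bigl(2\Theta\sum_{i,j}|(A^{-1})_{ij}|\mu_i\mu_j\Bigr)^n.
\]
Now $A^{-1}=\lambda^{-1}(I-KA^{-1})$, and $0\preceq KA^{-1}\preceq K/\lambda$ gives $|(KA^{-1})_{ij}|\le\mu_i\mu_j/\lambda$. So the inner sum is at most $\kappa+\kappa^2\le2\kappa^2$. By~\eqref{eq:eta} and Theorem~\ref{thm:gauss}, the fast map has $\E\tr(A^{-1/2}\Delta A^{-1/2})^n\le2(\rho/e)^n$. Markov's inequality bounds its failure probability by $2e^{-n}\le\delta$, which proves (a).

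For (c), apply~\eqref{eq:tv} and~\eqref{eq:crude} to $F(z)=z(x)^\top z(w)$, and use $2\sqrt{(q+2)\eta}\,\Theta\le(\rho/e)^n\le\rho\delta$.

\emph{Cost.} The dimensions of the $q+2$ replaced matrices sum to $O(\din+qDm^2)$. By Lemma~\ref{lem:fast}(b), applying them costs
\[
O\bigl((\din+qDm^2)\,n^3J^2\log^2a_*\bigr).
\]
This dominates the $O(Dm^2J^2)$ operations spent on~\eqref{eq:layer} and~\eqref{eq:chain}. Storage obeys the same bound, and sampling costs a further factor $O(n^2J\log a_*)$. Substituting~\eqref{eq:params} proves (b). For fixed $q$ we have $n,\ell,\log a_*=O(\mathcal L)$, $J=O(\mathcal L^2)$ and $Dm^2=O(\mathcal L^{10}s/\rho^2)$, which gives the exponents quoted in Section~\ref{sec:discussion}.
\end{proof}

\section{Fast Implementation: Locally Gaussian Matrices}
\label{app:fast}

\begin{proof}[Proof of Lemma~\ref{lem:fast}]
Notation in this proof is local. Let $a$ be the least power of two with $a\ge\bar a$. We build an $a\times a$ matrix and take its upper left $a_1\times a_2$ corner. Set
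\[
\zeta=\Bigl(\frac\eta{11a^2}\Bigr)^4,\qquad\tau=2\log\frac{4ac}\zeta,\qquad T=\lceil\log_2(1/\zeta)\rceil,
\]
and let $\beta$ be the least power of two with $\beta\ge128c\tau$. If $\beta>a$, a Gaussian matrix meets the cost bounds, so assume $\beta\le a$. Call a matrix with $c$ orthonormal columns a \emph{frame}. Every $a\times c$ matrix is a frame times a $c\times c$ matrix, so it suffices to prove (a) for frames.

For a $j\times c$ Gaussian matrix, each of the bounds $\sigma_{\min}\ge\sqrt j-\sqrt c-\sqrt\tau$ and $\sigma_{\max}\le\sqrt j+\sqrt c+\sqrt\tau$ fails with probability at most $e^{-\tau/2}$ \citep{davidson2001}. For $j\ge\beta$ they give
\begin{equation}\label{eq:sv}
\sigma_{\min}\ge\sqrt j/2,\qquad\sigma_{\max}\le2\sqrt j.
\end{equation}

\emph{(i) An orthogonal walk.} One round is the matrix $O\Pi HS$. Here $S$ is a diagonal matrix of random signs and $H$ is the normalized Walsh--Hadamard matrix, as in \citet{ailon2009}. The matrix $\Pi$ is a uniform permutation, and $O$ is block diagonal with $a/\beta$ independent Haar orthogonal blocks $O_i$ of size $\beta$. Let $U$ be a product of $T$ independent rounds. We claim that, for each fixed frame $V$, one can couple $U$ with a uniform frame $W$ so that
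\begin{equation}\label{eq:mix}
\E\|UV-W\|_F^2\le20c\zeta.
\end{equation}

Consider one round, started from any coupled pair of frames $(V,W)$ with $W$ uniform. Let $v_j,w_j\in\R^c$ be the rows of $HSV$ and $HSW$. Let $V_i,W_i\in\R^{\beta\times c}$ be the blocks of $\Pi HSV$ and $\Pi HSW$. We use two events.
\begin{itemize}[leftmargin=2em]
\item $\mathcal E_1$: all entries of $HSV$ and $HSW$ have modulus at most $\sqrt{\tau/a}$. By Hoeffding's inequality it fails with probability at most $4ace^{-\tau/2}=\zeta$. It does not depend on $\Pi$.
\item $\mathcal E_2$: $W_i^\top W_i\succeq\frac\beta{16a}I$ for all $i$. The frame $\Pi HSW$ is uniform, so it has the law of $\Xi(\Xi^\top\Xi)^{-1/2}$ for an $a\times c$ Gaussian matrix $\Xi$. Apply~\eqref{eq:sv} to $\Xi$ and to its blocks. The event fails with probability at most $(a/\beta+1)e^{-\tau/2}\le\zeta$.
\end{itemize}
Take polar decompositions $V_i=F_i(V_i^\top V_i)^{1/2}$ and $W_i=F_i'(W_i^\top W_i)^{1/2}$ with frames $F_i,F_i'$, and choose orthogonal $O_i'$ with $O_i'F_i'=F_i$. Let $V^+$ have blocks $O_iV_i$, and let $W^+$ have blocks $O_iO_i'W_i$. Then $V^+$ is one round applied to $V$. Given $(V,W,S,\Pi)$, the $O_iO_i'$ are independent Haar matrices, so $W^+$ is uniform.

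For $X,Y\succeq0$ we have $X^2-Y^2=X(X-Y)+(X-Y)Y$. Reading this in an eigenbasis of $X$ on the left and of $Y$ on the right gives $\|X^2-Y^2\|_F\ge\lambda_{\min}(Y)\|X-Y\|_F$. So on $\mathcal E_2$,
\[
\|V^+-W^+\|_F^2=\sum_i\bigl\|(V_i^\top V_i)^{1/2}-(W_i^\top W_i)^{1/2}\bigr\|_F^2\le\frac{16a}\beta\sum_i\|V_i^\top V_i-W_i^\top W_i\|_F^2 .
\]
The matrices $\Delta_j=v_jv_j^\top-w_jw_j^\top$ sum to $I-I=0$. Hence $\tr(\Delta_j\Delta_{j'})$ has nonpositive mean over uniformly chosen distinct $j,j'$. On $\mathcal E_1$ this gives
\[
\E_\Pi\sum_i\|V_i^\top V_i-W_i^\top W_i\|_F^2\le\sum_j\|\Delta_j\|_F^2\le\sum_j(\|v_j\|+\|w_j\|)^2\|v_j-w_j\|^2\le\frac{4c\tau}a\|V-W\|_F^2 .
\]
Two frames are always within squared distance $4c$, and $64c\tau/\beta\le\frac12$. Therefore
\[
\E\|V^+-W^+\|_F^2\le\tfrac12\E\|V-W\|_F^2+8c\zeta .
\]
After $T$ rounds the bound is $4c2^{-T}+16c\zeta$, which proves~\eqref{eq:mix}.

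\emph{(ii) Gaussian singular values.} Let $B$ be bidiagonal with independent entries, distributed as $\chi_a,\dots,\chi_1$ on the diagonal and $\chi_{a-1},\dots,\chi_1$ beside it. By Householder bidiagonalization, multiplying $B$ on both sides by independent Haar matrices gives a Gaussian matrix \citep{silverstein1985,dumitriu2002}. Also $\|B\|_F^2\sim\chi^2_{a^2}$, so $\E\|B\|_\op\le a$. Put $\Omega_0=U_2BU_1$, where $U_1,U_2$ are independent copies of $U$, independent of $B$.

Fix a frame $V$ and couple $U_1V$ with a uniform frame $W'$ by~\eqref{eq:mix}. Given $(B,U_1,W')$, write $BW'=FZ$ with $F$ a frame and $\|Z\|_\op\le\|B\|_\op$, and couple $U_2F$ with a conditionally uniform frame $W''$. Then $\Xi=W''Z$ is an $a\times c$ Gaussian matrix, and
\[
\E\|\Omega_0V-\Xi\|_F\le\E\bigl[\|B\|_\op\bigl(\|U_1V-W'\|_F+\|U_2F-W''\|_F\bigr)\bigr]\le2a\sqrt{20c\zeta}.
\]

\emph{(iii) From mean distance to total variation.} Let $\sigma=\zeta^{1/4}$, draw independent Gaussian matrices $G'\in\R^{a\times\beta}$ and $G''\in\R^{\beta\times a}$, and define
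\[
\Omega=\Omega_0+\sigma\beta^{-1/2}G'G'',\qquad\Xi'=\sigma\beta^{-1/2}G'G''V.
\]
Given $G''$, the rows of $\Xi'$ are independent centered Gaussian vectors. By~\eqref{eq:sv}, their covariance is at least $\sigma^2I/4$ except with probability $\zeta$. Two Gaussian laws with equal covariance differ in total variation by at most half the Mahalanobis distance between their means. Conditioning first on $(\Omega_0,\Xi,G'')$, and then instead on $\Xi'$, gives
\[
\TV(\Omega_0V+\Xi',\,\Xi+\Xi')\le\zeta+\frac{2a\sqrt{20c\zeta}}\sigma,\qquad\TV(\Xi+\Xi',\,\Xi)\le\tfrac12\E\|\Xi'\|_F\le\sigma\sqrt{ac}.
\]
Since $c\le a$, the sum is at most $11a^2\zeta^{1/4}=\eta$. This proves (a).

\emph{(iv) Cost and moments.} Storing or applying one round costs $O(a\beta)$, and sampling it costs $O(a\beta^2)$. The matrices $B,G',G''$ cost $O(a\beta)$. This proves (b). For $j\ge2$, the Euclidean norm of $i$ independent standard Gaussians has $L^j$ norm at most $\sqrt{ij}$. So $\bigl\|\,\|\Omega\|_\op\bigr\|_{L^j}\le a\sqrt j+a^2j\le8j\bar a^2$, and likewise for $G$. This proves (c).
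\end{proof}

\section{Proofs of the Lower Bounds}
\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:dimension}]
Let $g=\lfloor s/2\rfloor$ and $T=\lceil\rho^{-2}\rceil$, so that $gT\le d$. Take $T$ disjoint groups of $g$ standard basis vectors. Their Gram matrix is $K=\lambda I+\frac{b^2}{2+\varepsilon}\mathbf 1\mathbf 1^\top$. Since $\binom T2\delta<1$, some realization of the map satisfies~\eqref{eq:sandwich} on every union of two groups. Let $\widehat K$ be its Gram matrix on all $gT$ points.

For each group choose an orthonormal basis of the zero-sum vectors supported on it. Collect these bases as the $N'=T(g-1)\ge s/(4\rho^2)$ columns of $Q$, and set $F=Q^\top\widehat KQ/\lambda$. We have $Q^\top KQ=\lambda I$ and $Q^\top AQ=2\lambda I$. So the principal submatrix of $F$ on any two groups is within $2\rho$ of the identity in operator norm. The diagonal blocks of $F$ therefore have spectrum in $[\frac12,\frac32]$, and its other blocks have norm at most $2\rho$. Hence
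\[
\tr F\ge N'/2,\qquad\|F\|_F^2\le\tfrac94N'+4\rho^2(T-1)N'\le\tfrac{25}4N'.
\]
Thus $M\ge\operatorname{rank}F\ge(\tr F)^2/\|F\|_F^2\ge N'/25\ge s/(100\rho^2)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:single}]
Let $v$ be uniform on the unit sphere and independent of the estimator. For $0\le i\le h$ put $\tau_i=1+i/h$, $x_i=\tau_iv$ and $c_i=(-1)^i\binom hi\tau_i^{-2}$. Then $P_{ij}=\tau_i^2\tau_j^2$ and $\lambda\|c\|^2\le24^{-h}4^h=6^{-h}$. With $\xi=\omega^\top v$, the binomial theorem gives
\[
\E_\beta\bigl[c^\top\bigl((\varphi_\theta\varphi_\theta^\top)\circ P\bigr)c\bigr]=|1-e^{\mathrm i\xi/h}|^{2h}=\Bigl(2\sin\frac\xi{2h}\Bigr)^{2h}\le(\xi/h)^{2h}.
\]

\emph{The true form.} Under $\pi$, the variable $\xi$ has characteristic function $1/(1+y^2)$, and so has density $\frac12e^{-|\xi|}$. Restrict to $h\le|\xi|\le2h$ and use $(2\sin\frac12)^2>e/3$. This gives
\[
c^\top Kc\ge(e^{-h}-e^{-2h})(e/3)^h\ge3^{-h}/2 .
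\]

\emph{The estimated form.} Call $\omega$ \emph{aligned} if $\xi^2>h\|\omega\|^2/(36d)$. The spherical cap bound $\mathbb P\{|v_1|>y\}\le2e^{-dy^2/2}$ shows that some draw is aligned with probability at most $2D'e^{-h/72}\le\frac14$. Under $\pi$, $\|\omega\|^2=2t\chi^2_d$ with $t$ an independent standard exponential variable. So, for each $v$, the expected contribution of the unaligned draws to $c^\top\widehat Kc$ is at most
\[
(36h)^{-h}\,\E_\pi(\|\omega\|^2/d)^h=(36h)^{-h}\,2^hh!\prod_{i=0}^{h-1}(1+2i/d)\le6^{-h}.
\]
By Markov's inequality this contribution is at most $4\cdot6^{-h}$ with probability at least $\frac34$. Hence, with probability at least $\frac12$,
\[
c^\top(\widehat K+\lambda I)c\le5\cdot6^{-h}<3^{-h}/4\le\tfrac12c^\top Ac,
\]
where the strict inequality uses $h\ge5$. By averaging, some fixed $v$ has failure probability at least $\frac12$.
\end{proof}

\end{document}
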